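\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hall}{\mathcal{H}_{\mathrm{all}}}

\title{Contrastive Learning with Nasty Noise:\\ A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under nasty noise, an adversary inspects a sample of triplet comparisons and rewrites part of it. Zhao gave lower and upper bounds on the number of triplets needed to learn a distance in this model. This note proves those bounds using only calculus, linear algebra and basic probability. The main simplification replaces Warren's theorem from real algebraic geometry by a half-page argument: each sign pattern yields a determinant, and these determinants are linearly independent. The cases of odd $p$ and constant dimension $d$ merge into one, and for $N$ points the factor $\log N$ in the bound for odd $p$ becomes $\log(2d)$.
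\end{abstract}

\section{Preliminaries}

Let $V$ be a dataset of $N\ge 3$ points. Put $\sign t=-1$ for $t<0$ and $\sign t=1$ for $t\ge0$. A distance $\rho:V\times V\to\R$ classifies triplets by
\[
h_\rho(x,y,z)=\sign\bigl(\rho(x,y)-\rho(x,z)\bigr).
\]
Let $\Hall$ be the class of all these classifiers. Let $\cH_{p,d}$ be the subclass in which $\rho(x,y)=\|f(x)-f(y)\|_p$ for some $f:V\to\R^d$.

\subsection{The classical PAC model}

A learner receives $n$ independent instances from an unknown distribution $\mathcal D$, labeled by an unknown $h^*\in\cH$. It may toss coins, and it must output some $h\in\cH$. It has \emph{accuracy} $\epsilon$ and \emph{confidence} $\delta$ if, for every $\mathcal D$ and $h^*$, the error $\err(h)=\Pr_{\mathcal D}[h\ne h^*]$ is less than $\epsilon$ with probability at least $1-\delta$. Instance spaces are taken to be finite, like $V^3$, only to avoid questions of measurability.

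\subsection{PAC learning with nasty noise}

\begin{definition}[Nasty noise \cite{BEK}]
An adversary who knows the learner, $\mathcal D$ and $h^*$ sees the labeled sample and replaces $m$ of its examples arbitrarily. The number $m$ may depend on the sample, but its law must be $\mathbf{Bin}(n,\eta)$. For $\Delta>0$ and $\epsilon=2\eta+\Delta$, let $n(\epsilon,\delta,\Delta)$ be the least sample size at which some learner has accuracy $\epsilon$ and confidence $\delta$ against every such adversary.
\end{definition}

The main result of Zhao \cite[Theorems 2.9, 2.10, 3.6 and 3.7]{Zhao} bounds $n(\epsilon,\delta,\Delta)$ from both sides for $\Hall$ and $\cH_{p,d}$. It is proved below as Theorems~\ref{thm:mainlower} and~\ref{thm:mainupper}, along with its versions for general classes. The data-dependent bounds of \cite{Zhao} involve no noise and are not considered here.

The proof in \cite{Zhao} combines the VC-dimension estimates of Alon et al.\ \cite{Alon} with the noise analysis of Bshouty, Eiron and Kushilevitz \cite{BEK}, which builds on \cite{CB}. It quotes Warren's theorem \cite{Warren}, the optimal $\alpha$-sample theorem \cite{Tal} and a binomial anti-concentration estimate. None of the three is assumed here. The new step is the proof of Lemma~\ref{lem:signs}, which takes the place of the first. The probabilistic steps are short forms of standard arguments, credited where they occur.

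\subsection{VC theory basics}

A class \emph{shatters} a set if it realizes every labeling of that set, and $\VC(\cH)$ is the largest size of a shattered set. A class is \emph{non-trivial} if two of its members agree on one instance and differ on another. We use three textbook facts.

\begin{enumerate}
\item \emph{Sauer's lemma.} For integers $s\ge K\ge1$, a class of VC-dimension at most $K$ realizes at most $(es/K)^K$ labelings of any $s$ instances.
\item \emph{Hoeffding's inequality.} A sum of independent variables with values in intervals of lengths $b_i$ exceeds its mean by more than $\tau>0$ with probability at most $\exp(-2\tau^2/\sum_i b_i^2)$.
\item \emph{Sard's theorem in equal dimensions} \cite[Theorem 3-14]{Spivak}. If $U\subseteq\R^\ell$ is open and $G:U\to\R^\ell$ is $C^1$, then for almost every $u$ the Jacobian matrix $G'(y)$ is invertible at all $y\in G^{-1}(u)$.
\end{enumerate}

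\section{Lower Bound}

\subsection{Lower bound in the classical PAC case}

From the noiseless problem we need only the VC-dimension. The following variant of the construction in \cite{Alon} covers all cases at once.

\begin{theorem}[Lower bound for arbitrary and $\ell_p$-distances]\label{thm:vclower}
For all $p\in(0,\infty)$ and $d\ge1$,
\[
\VC(\Hall)\ge N^2/12,\qquad \VC(\cH_{p,d})\ge \min(Nd,N^2)/12.
\]
\end{theorem}

\begin{proof}
Let $r=\min(d,\lfloor (N-1)/2\rfloor)$. Send points $y_0,y_1,\dots,y_r$ of $V$ to $0,e_1,\dots,e_r$, and send every other point $x$ to an arbitrary $f(x)\in\{0,1\}^d$. For $1\le j\le r$,
\[
\|f(x)-f(y_0)\|_p^p-\|f(x)-f(y_j)\|_p^p=2f_j(x)-1.
\]
Each triplet $(x,y_0,y_j)$ is thus labeled by its own free bit, so these triplets are shattered. There are $r(N-1-r)\ge\frac14\min(d,N)\cdot\frac N3$ of them. For $\Hall$, take $p=2$ and $d=N$.
\end{proof}

\subsection{Lower bound in the nasty noise case}

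\begin{theorem}\label{thm:lower}
Let $\cH$ be non-trivial, with VC-dimension $D$, and let $0\le\eta\le\frac12$.
\begin{enumerate}
\item[(a)] No learner has accuracy $\epsilon\le2\eta$ and confidence $\delta<\frac12$.
\item[(b)] If $2\eta+\Delta\le1$ and $\delta<\frac18$, then $n(\epsilon,\delta,\Delta)\ge\frac{\eta}{\Delta^2}+\frac1{4\Delta}$.
\item[(c)] If $2\eta+4\Delta\le1$ and $\delta<\frac18$, then $n(\epsilon,\delta,\Delta)\ge\frac{D-2}{16\Delta}$.
\end{enumerate}
\end{theorem}

The hard distributions are those of \cite{BEK,CB}. In (b), Le Cam's two-point method replaces their analysis of binomial tails. Part (c) is their adaptation of \cite{EHKV}.

\begin{proof}
One adversary serves throughout. Given an instance $t$ of mass $w\ge2\eta$, it flips the label of each occurrence of $t$ independently with probability $\eta/w$ (never, if $\eta=0$). Each example is then changed independently with probability $\eta$, as the model requires.

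\paragraph{Parts (a) and (b).}
Let $h_1,h_2$ agree at $s$ and differ at $t$. Give $t$ mass $w=2\eta+\Delta$, with $\Delta=0$ in (a), and give $s$ the rest. A successful learner must label $t$ correctly. A corrupted example has three possible values, and its laws under the two targets are
\[
(1-w,\ \eta+\Delta,\ \eta)\qquad\text{and}\qquad(1-w,\ \eta,\ \eta+\Delta).
\]
For $\Delta=0$ they coincide, which proves (a).

For (b), let $Q_i$ be the joint law of the corrupted sample and the output when the target is $h_i$. The law of the output given the sample does not depend on $i$, so
\[
\sum_\omega\sqrt{Q_1(\omega)Q_2(\omega)}
=\Bigl(1-\bigl(\sqrt{\eta+\Delta}-\sqrt\eta\bigr)^2\Bigr)^n
\ge1-\frac{n\Delta^2}{4\eta+\Delta}.
\]
Split the sum according to the label that the output gives to $t$. Each of the two events has probability at most $\delta$ under one of $Q_1,Q_2$. By Cauchy--Schwarz the sum is at most $2\sqrt\delta<\frac34$, and (b) follows.

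\paragraph{Part (c).}
We may assume $D\ge3$. In a shattered set of size $D$, give one instance $t$ mass $2\eta$, spread mass $4\Delta$ evenly over $D-2$ \emph{light} instances, and put the rest on the last instance. Choose the target's labels on this set uniformly at random.

Suppose $n\le(D-2)/(16\Delta)$. The expected number of light draws is at most $(D-2)/4$, so with probability at least $\frac12$ at least half of the light instances are unseen. Given the corrupted sample and the output, the true labels of $t$ and of the unseen light instances are independent fair coins. The output is therefore wrong on $t$ and on at least half of the unseen light instances with conditional probability at least $\frac14$. Hence its error is at least $2\eta+\Delta$ with probability at least $\frac18>\delta$, and the same holds for some fixed target.
\end{proof}

\begin{theorem}[Main theorem, lower bound]\label{thm:mainlower}
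Let $\epsilon=2\eta+\Delta$, where $2\eta+4\Delta\le1$, and let $\delta<\frac18$. Every non-trivial class satisfies
\[
n(\epsilon,\delta,\Delta)\ge\frac{\eta}{2\Delta^2}+\frac{\VC(\cH)}{32\Delta}.
\]
In particular, for $\Hall$ and for $\cH_{p,d}$ with any $p\in(0,\infty)$, the sample complexity is respectively
\[
\Omega\Bigl(\frac{\eta}{\Delta^2}+\frac{N^2}{\Delta}\Bigr)
\qquad\text{and}\qquad
\Omega\Bigl(\frac{\eta}{\Delta^2}+\frac{\min(Nd,N^2)}{\Delta}\Bigr).
\]
\end{theorem}

\begin{proof}
Average (b) and (c), and apply Theorem~\ref{thm:vclower}. The two classes are non-trivial because each has more than one member and all members agree on $(v,v,v)$.
\end{proof}

The hypotheses include the range $\epsilon\le\frac18$, $\delta<\frac1{342}$ of \cite[Corollary 2.8]{Zhao}, from which the lower bounds there are derived.

\section{Upper Bound}

\subsection{Upper bound in the classical PAC case}

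\begin{lemma}[Sign patterns]\label{lem:signs}
Let $P_1,\dots,P_q$ be real polynomials of degree at most $k$ in $\ell$ variables, where $k,\ell\ge1$. The number of patterns $(\sign P_1(x),\dots,\sign P_q(x))$ with $x\in\R^\ell$ is at most
\[
\binom{q+\ell}{\ell}\binom{k\ell}{\ell}\le\bigl(e^2k(1+q/\ell)\bigr)^\ell .
\]
\end{lemma}

\begin{proof}
Pick one point for each pattern. Adding a small positive constant to every $P_i$ keeps the signs at these points and makes all values there nonzero. So it suffices to count patterns on $U=\{x:\prod_iP_i(x)\ne0\}$.

\paragraph{A critical point for each pattern.}
Define $G:U\to\R^\ell$ by
\[
G(x)=-x+\sum_{i=1}^q\frac{\nabla P_i(x)}{P_i(x)}.
\]
By Sard's theorem, choose $u$ such that $G'$ is invertible at every point of $Z=G^{-1}(u)$. The function
\[
F(x)=e^{-\|x+u\|_2^2/2}\prod_i|P_i(x)|
\]
is positive on $U$, zero off $U$, and tends to zero at infinity. The points of $U$ with a given pattern form an open set whose boundary misses $U$, so $F$ attains a maximum on that set. At the maximum, $\nabla\log F=G-u$ vanishes. Thus there are at most $|Z|$ patterns.

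\paragraph{A determinant for each critical point.}
Fix $y\in Z$. The entries of the vector
\[
\nabla P_i(x)-P_i(x)\,\frac{\nabla P_i(y)}{P_i(y)}
\]
are polynomials in $x$ of degree at most $k$ that vanish at $x=y$. Expanding in powers of $x-y$, we can write this vector as $A_{i,y}(x)(x-y)$, where $A_{i,y}$ is an $\ell\times\ell$ matrix of polynomials of degree at most $k-1$. Divide by $P_i(x)$ and sum over $i$ to get
\[
G(x)-G(y)=M_y(x)(x-y),\qquad
M_y(x)=-I+\sum_{i=1}^q\frac{A_{i,y}(x)}{P_i(x)}.
\]
If $x\in Z$ and $x\ne y$, then $M_y(x)$ kills $x-y$, so $\det M_y(x)=0$. Differentiating the identity at $x=y$ gives $M_y(y)=G'(y)$, so $\det M_y(y)\ne0$. The functions $\det M_y$, $y\in Z$, are therefore linearly independent.

Each $\det M_y$ is a linear combination of products of a monomial of degree at most $\ell$ in $1/P_1,\dots,1/P_q$ and a monomial of degree at most $(k-1)\ell$ in $x_1,\dots,x_\ell$. There are $\binom{q+\ell}{\ell}\binom{k\ell}{\ell}$ such products, and this bounds $|Z|$. Finally, $\binom a\ell\le(ea/\ell)^\ell$.
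\end{proof}

For $q\ge\ell$ this is Warren's bound $(4ekq/\ell)^\ell$ up to the constant in the base. Warren's proof uses B\'ezout's theorem and the topology of intersecting hypersurfaces. The ingredients used above have their own history. Regions are bounded by critical points of a product in \cite{CHKS,BSW}, where the critical points are counted through Chern classes. The determinant is a classical B\'ezoutian. For linear $P_i$, its vanishing property corresponds to Varchenko's orthogonality of special vectors at distinct critical points \cite{Var}, which suggested the argument. The dimension count follows the proof of R\'onyai, Babai and Ganapathy for zero patterns \cite{RBG}. We know of no earlier proof of the sign-pattern bound by this route.

\begin{theorem}[Upper bound for arbitrary and $\ell_p$-distances]\label{thm:vcupper}
We have $\VC(\Hall)<6N^2$. For integers $p\ge1$,
\[
\VC(\cH_{p,d})=
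\begin{cases}
O(Nd\log(2p))&\text{if $p$ is even},\\
O(Nd\log(2pd))&\text{if $p$ is odd}.
\end{cases}
\]
\end{theorem}

\begin{proof}
As in \cite{Alon}, we view labels as signs of polynomials in $\ell$ parameters. Suppose $q=t\ell$ triplets are shattered, so that $2^{t\ell}$ patterns occur.

For $\Hall$, the labels are signs of linear forms in the $\ell=N^2$ values of $\rho$. Lemma~\ref{lem:signs} gives $2^t\le e^2(1+t)$, so $t<6$.

For $\cH_{p,d}$, the parameters are the $\ell=Nd$ coordinates $f_j(v)$, and the label of $(x,y,z)$ is the sign of
\[
\sum_{j=1}^d\bigl(|f_j(x)-f_j(y)|^p-|f_j(x)-f_j(z)|^p\bigr).
\]
For even $p$ this is a polynomial, so $2^t\le e^2p(1+t)$. For odd $p$, first apply the lemma to the $2dq$ linear forms inside the absolute values. They have at most $(e^2(1+2dt))^\ell$ patterns. Once their pattern is fixed, the labels are signs of $q$ fixed polynomials of degree at most $p$. Hence
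\[
2^t\le e^2(1+2dt)\cdot e^2p(1+t)\le2e^4pd\,(1+t)^2.
\]
Both bounds follow because $(1+t)^2=O(2^{t/2})$.
\end{proof}

\subsection{Upper bound in the nasty noise case}

Only one side of the $\alpha$-sample theorem is needed. We prove it by the packing and chaining arguments of Dudley \cite{Dud} and the symmetrization of Vapnik and Chervonenkis \cite{VC}; see \cite{CM} for another elementary treatment. Using a single parameter $K$ for both dimension and confidence keeps the proof short.

\begin{lemma}\label{lem:uniform}
There is an absolute constant $C$ with the following property. Let $K\ge1$ be an integer, let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC-dimension at most $K$, and let $X_1,\dots,X_n$ be i.i.d. With probability at least $1-e^{-K}$,
\[
n\,\E g\le\sum_{i=1}^ng(X_i)+C\sqrt{nK}\qquad\text{for all }g\in\mathcal G.
\]
\end{lemma}

\begin{proof}
Fix any $n$ instances, and let $A\subseteq\{0,1\}^n$ be the set of their labelings by $\mathcal G$. Let $\sigma$ be uniform on $\{-1,1\}^n$, and put $c=6\sum_{j\ge1}\sqrt{j2^{-j}}$. We first show that
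\begin{equation}\label{eq:signs}
\Pr\Bigl[\max_{a\in A}\langle\sigma,a\rangle>c\sqrt{nK}\Bigr]\le e^{-K}/4.
\end{equation}

Put $A_0=\{0\}$. For $j\ge1$, let $A_j$ be a maximal subset of $A$ whose members pairwise differ in more than $2^{-j}n$ coordinates. Then $|A_j|<2^{8jK}$. Otherwise, take $2^{8jK}$ members and draw $16j2^jK$ coordinates independently and uniformly. A given pair agrees on all of them with probability at most $e^{-16jK}$, so some draw separates every pair. Sauer's lemma then gives $2^{8j}\le16ej2^j$, which is false.

Call the difference between a member of $A_j$ and a fixed nearest member of $A_{j-1}$ a \emph{link} of level $j$. Its squared length is at most $2^{1-j}n$, by maximality if $j>1$ and trivially if $j=1$. Since $A_j=A$ once $2^j>n$, every $a\in A$ is a sum of links, at most one from each level. By Hoeffding's inequality, a link $v$ of level $j$ has $\langle\sigma,v\rangle>6\sqrt{j2^{-j}nK}$ with probability at most $e^{-9jK}$. The union bound over all links is at most
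\[
\sum_{j\ge1}2^{8jK}e^{-9jK}\le\sum_{j\ge1}e^{-3jK}\le e^{-K}/4,
\]
which proves \eqref{eq:signs}.

Now take $C=2c+1$, and let $\beta$ be the probability that the conclusion fails. Draw an independent sample $X'_1,\dots,X'_n$. For each fixed $g$, Chebyshev's inequality gives $\sum_ig(X'_i)\ge n\,\E g-\sqrt n$ with probability at least $\frac12$. Applying this to a $g$ that fails on the first sample,
\[
\frac\beta2\le\Pr\Bigl[\exists g:\ \sum_i\bigl(g(X_i')-g(X_i)\bigr)>2c\sqrt{nK}\Bigr].
\]
Exchanging $X_i$ with $X_i'$ preserves the joint law, so multiplying the $i$th term by $\sigma_i$ leaves this probability unchanged. On the resulting event, $\sum_i\sigma_ig(X_i')$ or $\sum_i(-\sigma_i)g(X_i)$ exceeds $c\sqrt{nK}$. Conditioning on both samples and using \eqref{eq:signs} twice gives $\beta\le e^{-K}$.
\end{proof}

\begin{theorem}[Main theorem, upper bound]\label{thm:mainupper}
Let $\Delta>0$, $\epsilon=2\eta+\Delta$ and $0<\delta<1$. Every class of VC-dimension at most $D$, where $D\ge1$, satisfies
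\[
n(\epsilon,\delta,\Delta)=O\Bigl(\frac1{\Delta^2}\Bigl(D+\log\frac1\delta\Bigr)\Bigr).
\]
In particular, for a fixed integer $p\ge1$, this bound holds with $D$ replaced by
\[
\begin{array}{ll}
N^2&\text{for }\Hall,\\[2pt]
\min(Nd,N^2)&\text{for }\cH_{p,d}\text{ with $p$ even},\\[2pt]
\min(Nd\log(2d),N^2)&\text{for }\cH_{p,d}\text{ with $p$ odd}.
\end{array}
\]
\end{theorem}

\begin{proof}
The learner outputs an $h\in\cH$ with the fewest mistakes on the corrupted sample. The target makes at most $m$ mistakes there, and hence so does $h$. Only $m$ examples were replaced, so $h$ and $h^*$ differ on at most $2m$ examples of the clean sample.

Let $K=\lceil D+\ln(2/\delta)\rceil$. By Hoeffding's inequality, $m\le\eta n+\sqrt{nK}$ except with probability $e^{-2K}$. The indicators of the sets $\{h'\ne h^*\}$, $h'\in\cH$, shatter the same sets as $\cH$, so Lemma~\ref{lem:uniform} applies to them on the clean sample. With probability at least $1-e^{-K}-e^{-2K}\ge1-\delta$,
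\[
\err(h)\le\frac{2m}n+C\sqrt{\frac Kn}\le2\eta+(C+2)\sqrt{\frac Kn}.
\]
This is less than $2\eta+\Delta$ once $n>(C+2)^2K/\Delta^2$. The particular cases follow from Theorem~\ref{thm:vcupper} and $\cH_{p,d}\subseteq\Hall$.
\end{proof}

The expression for odd $p$ is $O(\min(Nd\log N,N^2))$, since $\log(2d)\le2\log N$ for $d\le N$ and $Nd>N^2$ otherwise. For constant $d$, the expressions for both parities are $O(N)$. This gives all the cases stated in \cite{Zhao}.

\end{document}
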